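# Sharp Limits on the Benefit of a Slow Planner in Layered Multirate Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered multirate architecture, the planner holds its input for $N$ steps of the tracking controller. The tracking guarantee of Stamouli, Tsiamis, Morari, and Pappas makes no use of this hold. We determine how much can be gained by using it. We consider noise-free linear systems with matched initial states and symmetric convex input sets, and we allow all causal controllers. Performance is the size of the planner inputs that can be tracked indefinitely within given precision and actuator limits.

At a prescribed ratio $N\ge2$, the hold can improve performance by an arbitrarily large factor. For at least one of the ratios $N$ and $N+1$, however, the factor is at most $2N+1$. More generally, for every finite set of ratios, the best possible bound is a weighted shortest-path distance on the integers. If the planner only promises to wait $N$ steps between changes, the factor is at most $2N+1$, and at most $2\lfloor N/2\rfloor+1$ for scalar planner inputs. Time-invariant controllers with finite memory come within any factor above $3-2/N$ of controllers that know the planner's clock. Matching examples show that none of these constants can be lowered. We also compute the optimal precision of a mobile robot without actuator limits at every ratio.

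## 1 Introduction

A layered architecture divides a control task between a slow planner, which steers a simple model, and a fast tracking controller, which makes the physical system follow that model. Safety rests on an agreement between the two. The planner keeps its inputs in a prescribed set, and the controller keeps the tracking error and the actuator effort within prescribed limits. The larger the set, the more freedom the planner has.

Stamouli et al. [1] construct such agreements for linear systems using simulation functions, and they list less conservative planner constraints as a goal for future work. Their architecture is multirate, but their tracking bound does not involve the planner's period. It would remain valid if the planner changed its input at every low-level step. Their controller also ignores when the next change is due. This leaves two sources of improvement: the *hold* and the *clock*.

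In this paper, we find the largest possible improvement from each source. We work under the regulator equations used in the main theorem of [1], with matched initial states, symmetric convex input sets, and missions of unlimited length. Let $g_N$ be the optimal peak gain from the planner's input to the normalized tracking error and actuator effort, when that input is held for $N$ steps. The admissible size of the planner's inputs is $1/g_N$, and an analysis that ignores the hold can certify at most $1/g_1$. We prove the following results for ratios $N\ge2$:

- **Periodic planners.** For every finite set $\mathcal S$ of ratios,
$$g_1\le\inf\Big\{\sum_{N\in\mathcal S}|c_N|\,N g_N:\ c_N\in\mathbb Z,\ \sum_{N\in\mathcal S}c_NN=1\Big\}.$$
Given any positive upper bounds on the $g_N$, no better bound on $g_1$ holds for all systems. The matching examples have scalar planner inputs for one or two ratios, and polytopic input sets in general.
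- **Asynchronous planners.** A minimum time of $N$ steps between changes is worth a factor of at most $2N+1$, or $2\lfloor N/2\rfloor+1$ for scalar planner inputs. Both constants are optimal.
- **Controllers without a clock.** Giving the feedforward term of [1] a finite memory brings it within any factor above $3-2/N$ of the optimum. No controller that settles under constant inputs can guarantee a smaller constant.

We then solve the problem exactly for the robot of [1] with its actuator limit removed. The proofs are collected in Appendix A.

**Related Work.** The design in [1] builds on the simulation functions of Girard and Pappas [2]. Other multirate architectures are studied in [3, 4]. Takayama et al. [5] use the planner's period explicitly, by requiring it to be at least a settling time of the lower layer. These works give sufficient conditions for particular designs.

Optimal peak gains for a given multirate system can be approached by lifting [6] or, with nonlinear feedback, by controlled invariance [7]. Trodden et al. [8] bound the disturbances that any controller can tolerate in a given single-rate system. We instead compare the optimal gains under different timing assumptions, uniformly over all systems. We know of no earlier sharp comparison of this kind.

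The closest result on clocks is that of Shamma and Dahleh [9]. They show by averaging that time variation does not help a linear controller against arbitrary bounded disturbances. Held inputs do not form a shift-invariant class, and we show that the conclusion then fails by a worst-case factor of exactly $3-2/N$.

We also borrow three classical ideas. The recovery of a signal from several moving sums through a Bézout identity comes from multichannel deconvolution [10]. The cancellation of vibration by a suitably timed command underlies input shaping [11]. Our polytopic examples use Fréchet's embedding of a finite metric space into $\ell_\infty$ [12].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathcal U}$ for the norm with unit ball $\mathcal U$. For a row vector $f$, we set $\|f\|_*=\max_{w\in\mathcal W}fw$, where $\mathcal W$ is the planner's input set. Input sequences are zero at negative times, and $\inf\emptyset=\infty$.

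## 2 Problem Formulation

As in [1], the lower- and higher-layer systems are continuous-time linear systems. Their zero-order-hold discretizations at the low-level period $T_L$ are
$$x_{\ell+1}=A_Lx_\ell+B_Lu_\ell,\quad y_\ell=Cx_\ell,\qquad \bar x_{\ell+1}=\bar A_L\bar x_\ell+\bar B_Lw_\ell,\quad \bar y_\ell=\bar C\bar x_\ell,$$
where $x_\ell\in\mathbb R^n$ and $w_\ell\in\mathbb R^{\bar m}$ is the planner's input.

**Assumption 1.** The pair $(A_L,B_L)$ is stabilizable. There is a matrix $P$ with $CP=\bar C$ and $P\bar A_L=A_LP$, and $x_0=P\bar x_0$.

These are the regulator equations of [1] with $Q=0$, the case in which that paper enforces the input constraint at every low-level step. The mismatch $\xi=x-P\bar x$ satisfies
$$\xi_{\ell+1}=A_L\xi_\ell+B_Lu_\ell+Ew_\ell,\qquad \xi_0=0,\qquad y_\ell-\bar y_\ell=C\xi_\ell,\tag{1}$$
where $E=-P\bar B_L$. For $Q\ne0$, our results apply with the input constraint imposed on $u-Q\bar x$.

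Fix a precision $\varepsilon>0$, an actuator set $\mathcal U$, and a planner input set $\mathcal W$. Both sets are compact, convex, symmetric about the origin, and have nonempty interior. We call these data, together with the two systems and $T_L$, an *instance*. The lower-layer requirements are $\nu(\xi_\ell,u_\ell)\le1$ for all $\ell$, where $\nu$ is the seminorm
$$\nu(\xi,u)=\max\{\|C\xi\|/\varepsilon,\ \|u\|_{\mathcal U}\}.$$

A *controller* is any sequence of maps $u_\ell=\tau_\ell(w_0,\dots,w_\ell)$. Since there is no noise, this includes all nonlinear, time-varying, and dynamic feedback laws. In particular, it includes the law of [1],
$$u_\ell=K\xi_\ell+Rw_\ell,\qquad A_L+B_LK\text{ Schur stable}.\tag{2}$$

**Definition 1 (Gain on a Class of Planner Inputs).** Let $\mathcal C$ be a class of $\mathcal W$-valued sequences. The gain of a controller on $\mathcal C$ is $\sup_{w\in\mathcal C,\,\ell\ge0}\nu(\xi_\ell,u_\ell)$ if $\xi$ is bounded uniformly over $\mathcal C$, and $\infty$ otherwise. The infimum over all controllers is denoted by $g(\mathcal C)$.

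Stabilizability makes $g(\mathcal C)$ finite. By scaling, $1/g(\mathcal C)$ is the supremum of the $\rho$ for which all inputs in $\rho\,\mathcal C$ can be tracked within the requirements and with bounded mismatch. As in the tracking guarantee of [1], the planner's state constraints are not used to restrict its inputs.

Let $\mathcal H_N$ be the class of $\mathcal W$-valued sequences that are constant on each interval $[hN,(h+1)N)$. It corresponds to the planner period $T_H=NT_L$. We write $g_N=g(\mathcal H_N)$. Since $\mathcal H_1$ contains every $\mathcal W$-valued sequence, $g_N\le g_1$.

**Remark 1.** The computation in the proof of [1, Theorem 1] gives $V_{\ell+1}\le(1-\theta)V_\ell+\theta\gamma^2\|w_\ell\|^2$ for the simulation function $V$, with $\theta\in(0,1)$, along every input sequence. The resulting precision and input bounds therefore hold whether or not the input is held. If they certify the planner set $\rho\mathcal W$, then $\rho\le1/g_1$.

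**Problem 1 (Value of the Hold and of the Clock).** Find the best bounds, valid for all instances, on:

i) the improvement over $g_1$ that is possible when the planner updates slowly;

ii) the loss relative to $g_N$ when the controller is time-invariant.

## 3 Periodic Planners

In this section, we bound the benefit of the hold and then show that the bound cannot be improved.

### 3.1 A Shortest-Path Bound

Let $\mathcal S$ be a finite nonempty set of integers, each at least 2. For nonnegative numbers $\gamma=(\gamma_N)_{N\in\mathcal S}$, define
$$\Phi(\gamma)=\inf\Big\{\sum_{N\in\mathcal S}|c_N|\,N\gamma_N:\ c\in\mathbb Z^{\mathcal S},\ \sum_{N\in\mathcal S}c_NN=1\Big\}.$$
This is the distance from 0 to 1 in $\mathbb Z$ when a step $\pm N$ costs $N\gamma_N$.

**Theorem 1 (Sharp Law for Periodic Planners).**

i) Every instance satisfies $g_1\le\Phi\big((g_N)_{N\in\mathcal S}\big)$.

ii) Let $\gamma_N>0$ for $N\in\mathcal S$, and let $D<\Phi(\gamma)$. There is an instance with $g_1>D$ in which one law of the form (2) has gain at most $\gamma_N$ on $\mathcal H_N$ for every $N\in\mathcal S$. Its higher-layer system consists of single integrators, and $\mathcal W$ is an $\ell_1$ ball. If $|\mathcal S|\le2$ or $\gcd\mathcal S>1$, the planner input can be taken scalar.

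Part i) is constructive. A path from 0 to 1 writes an arbitrary input as a signed sum of held inputs, and we run a separate controller on each of them.

### 3.2 Construction of Extremal Systems

Part ii) rests on a way of turning periodic sequences into instances. Let $(F_t)_{t\in\mathbb Z}$ be a periodic sequence of row vectors with increments $f_t=F_{t+1}-F_t$. Let $\mu(F)$ be the mean of $\|f_t\|_*$ over a period. We say that $F$ has *rate* $\gamma\ge0$ on a class $\mathcal C$ if there is a constant $c$ such that
$$\Big|\sum_{t=0}^{T-1}f_tw_{\ell-t}\Big|\le\gamma T+c\qquad\text{for all }w\in\mathcal C,\ \ell\ge0,\ T\ge1.\tag{3}$$

**Lemma 1 (Realization).** Fix $\mathcal W$ and $\eta>0$. Suppose that $F$ has rates $\gamma_i$ on finitely many classes $\mathcal C_i$. There is an instance with $g_1\ge\mu(F)-\eta$ in which one law of the form (2) has gain at most $\gamma_i+\eta$ on each $\mathcal C_i$. Its higher-layer system consists of $\bar m$ single integrators. If $F$ is a scalar sinusoid, one can take $n=3$.

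The lower-layer system can be pictured as a cart with a lightly damped payload. The cart must follow the plan closely, and the payload's vibration is part of the output.

**Corollary 1 (Exceptional Ratios).** Let $N,L\ge2$.

i) The ratio $g_1/g_N$ is unbounded over instances with $n=3$ and a scalar single integrator as the higher-layer system.

ii) Every instance satisfies $g_1\le(2N+1)\max\{g_N,g_{N+1}\}$. The constant is optimal, even for scalar planner inputs.

iii) In every instance, the ratios $k\le L$ with $g_1>2L^2g_k$ are all multiples of a single integer greater than 1.

By Remark 1 and the examples behind part i), the planner set of [1] can be too small by an arbitrary factor at every ratio $N\ge2$, even for controllers of the form (2). Parts ii) and iii) limit this phenomenon. However many resonances a system has, its very favorable ratios lie in one arithmetic progression.

## 4 Asynchronous Planners

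A planner with variable computation time does not update on a fixed grid. Say that $w$ *changes* at $\ell\ge1$ if $w_\ell\ne w_{\ell-1}$. Let $\mathcal D_N$ be the class of $\mathcal W$-valued sequences whose changes are at least $N$ steps apart. The controller is not told when they will occur.

**Theorem 2 (Sharp Law for Asynchronous Planners).** Let $N\ge2$ and $N^\circ=2\lfloor N/2\rfloor+1$.

i) Every instance satisfies $g_1\le(2N+1)\,g(\mathcal D_N)$. The constant is optimal, already when $\mathcal W$ is an $\ell_1$ ball of suitable dimension.

ii) Every instance with scalar planner input satisfies $g_1\le N^\circ g(\mathcal D_N)$. The constant is optimal, already for $n=3$.

The unbounded improvement in Corollary 1 therefore depends on exact timing. The scalar constant is smaller because the changes of a two-valued signal alternate in direction. An odd number of slow signals can take turns reproducing them.

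## 5 Tracking without a Clock

A controller that knows the planner's clock can prepare for each update. To measure this advantage, we extend (2) by giving its feedforward term a memory.

**Definition 2 (Clock-Free and Settling Controllers).** A controller is *clock-free* if
$$u_\ell=K\xi_\ell+\varphi(w_\ell,w_{\ell-1},\dots,w_{\ell-L})\tag{4}$$
for some $L$, some fixed function $\varphi$, and some $K$ with $A_L+B_LK$ Schur stable. A controller is *settling* if $\xi_\ell$ converges whenever $w$ is constant.

Every clock-free controller is settling. Its design may depend on $N$, but it has no access to $\ell$.

**Theorem 3 (Sharp Value of the Clock).** Let $N\ge2$.

i) Suppose that a controller has finite gain $g$ on $\mathcal H_N$. For every $\eta>0$ and every stabilizing $K$, some controller of the form (4) has gain at most $(3-2/N)g+\eta$ on $\mathcal H_N$. If the original controller is linear, $\varphi$ can be taken linear.

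ii) There is an instance with $n=3$ and scalar inputs and outputs in which a linear controller has gain at most 1 on $\mathcal H_N$, while every settling controller has gain at least $3-2/N$.

Thus the clock, unlike the hold, is never worth a factor of 3. Under a constant input, a controller with a clock may follow a cycle of length $N$. Each point of such a cycle is within $2(1-1/N)g$ of the cycle's mean, and this is the additional cost of suppressing it.

## 6 Case Study: Optimal Precision for a Mobile Robot

In [1, Section 6], a planar triple integrator tracks a planar double integrator at the ratio $N=2$. We let the planner's acceleration range over a disk of radius $\rho$. We remove the actuator limit and require only that $\xi$ and $u$ stay uniformly bounded. The lower bounds below remain valid under any actuator limit.

**Proposition 1 (Optimal Precision of the Robot).** Let $\alpha=2+\sqrt3$. For every $N\ge1$, the smallest achievable worst-case value of $\sup_\ell\|y_\ell-\bar y_\ell\|$ is
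$$\frac{3+\sqrt3}{36}\cdot\frac{\alpha^N-(-1)^N}{\alpha^N-1}\,\rho T_L^2.\tag{5}$$
Every settling controller has worst-case error at least $\rho T_L^2/6$. For even $N$, linear clock-free controllers approach this value.

At the ratio used in [1], the three levels of information give:

| Information used | Optimal precision divided by $\rho T_L^2$ |
|---|---|
| Neither hold nor clock | $(1+\sqrt3)/12\approx0.228$ |
| Hold only | $1/6\approx0.167$ |
| Hold and clock | $(3+\sqrt3)/36\approx0.131$ |

For fixed $T_L$, the choice $N=2$ already attains the minimum of (5), and $N=3$ is strictly worse. The obstruction is the sampling zero $-\alpha$ of the triple integrator [13]. For linear controllers, the first row is a standard $\ell_1$ interpolation problem at that zero [14].

## 7 Discussion and Future Work

The hold and the clock differ sharply in value. The hold can be worth an unbounded factor at a resonant ratio, and a factor linear in $N$ when updates are asynchronous. The clock is worth at most $3-2/N$. These are worst-case statements, and the robot shows that a particular system can gain much less.

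Several questions remain. For Euclidean input balls, we have not determined the best bound for three or more periodic ratios with no common divisor. For Euclidean balls of dimension at least two, we only locate the asynchronous constant between $N^\circ$ and $2N+1$. The memory in Theorem 3 depends on the instance, and we do not bound the loss of the memoryless law (2). Finally, the gap between a quadratic certificate and $g_1$ is a separate source of conservatism that is not addressed here.

## Appendix A: Proofs

We specify the examples in discrete time. In each case, $A_L=e^{AT_L}$ for a real matrix $A$ such that the eigenvalues of $AT_L$ have imaginary parts in $[-\pi,\pi]$. The matrix $\int_0^{T_L}e^{At}dt$ is then invertible, so every $B_L$ arises from a zero-order hold. The same applies to the higher-layer systems.

### A.1 Proof of Lemma 1

Let $q$ be the period of $F$, and take $r\in(0,1)$ and $\sigma>0$. Let $\Pi$ be the cyclic shift $(\Pi x)_j=x_{j+1}$ on $\mathbb R^{\mathbb Z_q}$, and let $B_1$ have rows $f_0,\dots,f_{q-1}$. Define
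$$\bar x_{\ell+1}=\bar x_\ell+w_\ell,\qquad \bar y_\ell=(\sigma\bar x_\ell,\,0),$$
$$x^0_{\ell+1}=x^0_\ell+u_\ell,\qquad x^1_{\ell+1}=r\Pi x^1_\ell+(1-r)B_1u_\ell,\qquad y_\ell=\big(\sigma x^0_\ell,\,(x^1_\ell)_0\big).$$
Assumption 1 holds with $P\bar x=(\bar x,0)$. Take $\varepsilon=1$ and $\mathcal U=\eta^{-1}\mathcal W$. The last output at time $\ell+1$ is
$$(Gu)_\ell=(1-r)\sum_{t\ge0}r^tf_tu_{\ell-t}.$$

For odd $q$, the matrix $r\Pi$ has a real principal logarithm. For even $q$, append a decoupled state with eigenvalue $-r$. The two eigenvalues $-r$ then form a damped rotation by $\pi$, which has a real logarithm. If $F$ is a scalar sinusoid, realize $G$ instead by one damped planar rotation, which gives $n=3$.

*Upper bounds.* The law $u=w-\xi^0$ has the form (2) and produces $\xi^0=0$ and $u=w$. Let $s_T$ denote the sum in (3). For $w\in\mathcal C_i$, summation by parts gives
$$|(Gw)_\ell|=(1-r)^2\Big|\sum_{T\ge1}r^{T-1}s_T\Big|\le\gamma_i+c(1-r).$$
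Also $\|u_\ell\|_{\mathcal U}\le\eta$. The gain is therefore at most $\gamma_i+\eta$ when $r$ is close to 1.

*Lower bound.* Consider any controller with finite gain $g$ on $\mathcal H_1$. Then $\|\xi^0_\ell\|\le g/\sigma$ and $|(Gu)_\ell|\le g$. Since $u_\ell-w_\ell=\xi^0_{\ell+1}-\xi^0_\ell$,
$$|(Gw)_\ell|\le g\Big(1+\frac2\sigma\max_t\|f_t\|\Big).$$
The supremum of the left side over $w$ and $\ell$ is $(1-r)\sum_tr^t\|f_t\|_*$, which tends to $\mu(F)$ as $r\to1$. Taking $r$ close to 1 and $\sigma$ large gives $g_1\ge\mu(F)-\eta$. ∎

### A.2 Proof of Theorem 1

**Part i).** Fix integers $c_N$ with $\sum c_NN=1$. Walk from 0 to 1 using $|c_N|$ steps equal to $\operatorname{sign}(c_N)N$ for each $N$. Take the positive steps first, so that the walk stays nonnegative. Suppose that step $j$ has sign $\sigma_j$ and joins $a_j\ge0$ and $a_j+N_j$. Telescoping gives
$$w_\ell=\sum_j\sigma_j\sum_{t=a_j}^{a_j+N_j-1}w_{\ell-t}.$$

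For $0\le k<N_j$, define $w^{j,k}\in\mathcal H_{N_j}$ by $w^{j,k}_t=w_{k+N_j\lfloor t/N_j\rfloor}$ for $t\ge0$. Then $w^{j,k}_{\ell-a_j-k}$ is the value of $w$ at the largest index that is at most $\ell-a_j$ and congruent to $k$ modulo $N_j$. In particular, it is known at time $\ell$, and
$$w_\ell=\sum_j\sigma_j\sum_{k=0}^{N_j-1}w^{j,k}_{\ell-a_j-k}.$$

Apply to $w^{j,k}$ a controller with gain at most $g_{N_j}+\eta$. Delay its trajectory by $a_j+k$ steps, padding with zeros, and add all these trajectories with the signs $\sigma_j$. The sum solves (1) for $w$, has uniformly bounded mismatch, and defines a causal controller. Its gain is at most $\sum_N|c_N|N(g_N+\eta)$. Let $\eta\to0$ and take the infimum over $c$.

**Part ii).** It suffices to find $F$ with $\mu(F)>D$ and rate $\gamma_N$ on each $\mathcal H_N$. We can then multiply $F$ by a number slightly below 1 and apply Lemma 1 with small $\eta$.

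To verify (3), split the sum into full planner periods and at most two shorter pieces. Negative times contribute nothing, and the shorter pieces contribute a bounded amount. A full period occupying $a\le t<a+N$ telescopes and contributes at most
$$\|F_{a+N}-F_a\|_*.\tag{6}$$

*General $\mathcal S$.* Choose a finite $D'>0$ with $D<D'\le\Phi(\gamma)$, and an integer $q>1+D'/\min_N\gamma_N$. On $\mathbb Z_q$, join $t$ and $t+N$ by an edge of length $N\gamma_N$ for each $N\in\mathcal S$. Let $d$ be the minimum of $D'$ and the shortest-path distance. This is a translation-invariant metric.

We claim that $d(0,1)=D'$. A path from 0 to 1 of length less than $D'$ has an integer displacement congruent to 1 modulo $q$. The displacement has absolute value less than $q-1$, so it equals 1. The path then has length at least $\Phi(\gamma)\ge D'$, a contradiction.

Let $\mathcal W$ be the $\ell_1$ ball of $\mathbb R^q$, so that $\|\cdot\|_*$ is the maximum norm. Set $F_t=(d(t,j))_{j\in\mathbb Z_q}$. The triangle inequality and the coordinate $j=s$ give
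$$\|F_t-F_s\|_*=d(t,s).\tag{7}$$
Hence $\mu(F)=D'$, and (6) is at most $N\gamma_N$.

*Scalar input when $\delta=\gcd\mathcal S>1$.* Take $\mathcal W=[-1,1]$ and $F_t=\Lambda\cos(2\pi t/\delta)$. Then (6) vanishes, and $\mu(F)\to\infty$ as $\Lambda\to\infty$. This includes the case $|\mathcal S|=1$.

*Scalar input for two coprime ratios $N<N'$.* Again take $\mathcal W=[-1,1]$. Choose $1\le a\le N'/2$ with $aN\equiv\pm1\pmod{N'}$, and write $aN-bN'=\pm1$. Since $N'\ge3$, we have $0\le b<(N+1)/2$, so $b\le N/2$. For distinct primes $p_1,p_2>N'$, set
$$q=N'p_1+Np_2,\qquad s=ap_1+bp_2\le q/2.$$
Then
$$Ns=bq\pm p_1,\qquad N's=aq\mp p_2.$$
Both primes are coprime to $q$, so $s$ is too. Both are also at most $q/2$.

Let $\chi$ be the indicator of $\lfloor q/2\rfloor$ consecutive elements of $\mathbb Z_q$. For integers $k$ with $|k|\le q/2$,
$$\sum_{j\in\mathbb Z_q}|\chi(j+k)-\chi(j)|=2|k|.$$
Set $F_t=\tfrac12\Lambda q\,\chi(st)$. As $t$ runs through a period, $st$ visits every residue, so $\mu(F)=\Lambda s$.

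Over one planner period of length $N$, the residue $st$ advances by $\pm p_1$. Thus $q$ consecutive periods start at every residue once, and their terms (6) sum to $\Lambda qp_1$. So $F$ has rate $\Lambda p_1/N$ on $\mathcal H_N$. In the same way, it has rate $\Lambda p_2/N'$ on $\mathcal H_{N'}$.

The choice $\Lambda=\min\{N\gamma_N/p_1,\ N'\gamma_{N'}/p_2\}$ gives the required rates. By the prime number theorem, ratios of distinct large primes are dense in $(0,\infty)$. Letting $p_1/p_2\to N\gamma_N/(N'\gamma_{N'})$ yields
$$\mu(F)=a\Lambda p_1+b\Lambda p_2\ \longrightarrow\ aN\gamma_N+bN'\gamma_{N'}\ge\Phi(\gamma)>D.\qquad∎$$

### A.3 Proof of Corollary 1

Part i) follows from the sinusoidal example in A.2 with $\mathcal S=\{N\}$.

For part ii), consider a walk from 0 to 1 whose steps all have length at least $N\ge2$. It must contain a negative step. Its negative steps therefore total at least $N$, and its positive steps total at least $N+1$. Since $(N+1)-N=1$, we get $\Phi(1,1)=2N+1$ for $\mathcal S=\{N,N+1\}$. Now apply both parts of Theorem 1.

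For part iii), let $\mathcal S$ be the set of ratios in question, and note that $1\notin\mathcal S$. Suppose that $\mathcal S$ is nonempty and $\gcd\mathcal S=1$. Fix $k\in\mathcal S$. Since $\mathcal S$ generates $\mathbb Z_k$, some sum $s$ of at most $k-1$ of its elements, with repetition, satisfies $s\equiv1\pmod k$. Subtracting $(s-1)/k$ copies of $k$ gives a walk from 0 to 1 of total length $2s-1<2L^2$. Theorem 1 then gives $g_1\le2L^2\max_{j\in\mathcal S}g_j<g_1$, a contradiction. ∎

### A.4 Proof of Theorem 2

**Part i).** The inequality follows from Corollary 1, because $\mathcal H_N\cup\mathcal H_{N+1}\subseteq\mathcal D_N$.

For optimality, take $q>2N+2$. On $\mathbb Z_q$, join $t$ and $t+j$ by an edge of length $j$ for every $j\ge N$, and let $d$ be the shortest-path metric. A path from 0 to 1 of length at most $2N$ would have integer displacement exactly 1, which was excluded in A.3. Thus $d(0,1)=2N+1$.

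Choose $\mathcal W$ and $F$ as in (7), so that $\mu(F)=2N+1$. For $w\in\mathcal D_N$, discard the negative times in (3) and split the rest into maximal intervals on which $w$ is constant. All but the first and last have some length $j\ge N$ and contribute at most $d(0,j)\le j$. Hence $F$ has rate 1 on $\mathcal D_N$, and Lemma 1 applies.

**Part ii).** Normalize $\mathcal W=[-1,1]$ and write $M=N^\circ$. Let $\tau$ have finite gain $g$ on $\mathcal D_N$.

First consider a sequence $s$ with values $\pm1$. Let $k(\ell)$ count its changes up to time $\ell$, and define
$$s^j_\ell=s_0(-1)^{\lfloor(k(\ell)+j)/M\rfloor},\qquad 0\le j<M.$$
Each $s^j$ depends causally on $s$ and changes once in every $M$ changes of $s$. Thus $s^j\in\mathcal D_N$. Write $k(\ell)=aM+b$ with $0\le b<M$. The floor equals $a$ for $j<M-b$ and $a+1$ otherwise. Since $M$ is odd,
$$\sum_{j=0}^{M-1}(-1)^js^j_\ell=s_0(-1)^a\Big(2\sum_{j<M-b}(-1)^j-1\Big)=s_0(-1)^{a+b}=s_\ell.$$
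Therefore $\tau'(s)=\sum_j(-1)^j\tau(s^j)$ has gain at most $Mg$ on sequences with values $\pm1$.

For a general $w$ and $\theta\in[-1,1]$, set $s_\ell(\theta)=1$ if $w_\ell>\theta$, and $s_\ell(\theta)=-1$ otherwise. Then $w=\frac12\int_{-1}^1s(\theta)\,d\theta$. Use the controller $u=\frac12\int_{-1}^1\tau'(s(\theta))\,d\theta$. At each time the integrand is a step function of $\theta$, so the integral is a finite convex combination. By linearity of (1), the gain on $\mathcal H_1$ is at most $Mg$.

For optimality, take $F_t=(-1)^t/2$, so that $\mu(F)=1$. An interval of constancy contributes 0 to (3) if its length is even, and at most 1 if its length is odd. Every odd integer at least $N$ is at least $M$. Thus $F$ has rate $1/M$ on $\mathcal D_N$, and Lemma 1 applies with $n=3$. ∎

### A.5 Proof of Theorem 3

**Part i).** Replace the given controller $\tau$ by $w\mapsto(\tau(w)-\tau(-w))/2$. This does not increase its gain, and it makes the response to zero input vanish. Let $\beta$ bound $\|\xi_\ell\|$ over all its trajectories.

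Write $\ell=hN+k$ with $0\le k<N$. Let $\omega_h$ be the planner's value in period $h$, with $\omega_h=0$ for $h<0$. The *residual* of a sequence of pairs $(\xi_\ell,u_\ell)$ for an input $w$ is
$$\xi_{\ell+1}-A_L\xi_\ell-B_Lu_\ell-Ew_\ell.$$
We construct a reference with small residual that can be computed without a clock.

*Step 1: Finite memory.* Fix an integer $M\ge1$. Let $z^j_\ell$ be the pair $(\xi,u)$ that $\tau$ produces at its own time $jN+k$, when started from zero and given the values $\omega_{h-j},\dots,\omega_h$. Set
$$z_\ell=\frac1M\sum_{j=0}^{M-1}z^j_\ell.$$
Then $\nu(z_\ell)\le g$. The residual of $z$ vanishes within a period. At the end of a period, the oldest copy is replaced by one with zero state, so the residual has norm at most $\beta/M$.

*Step 2: Removing the cycle.* When the last $M$ planner values all equal $\omega$, the pair $z_\ell$ depends only on $\omega$ and $k$. Call it $S_\omega(k)$, extend it periodically in $k$, and define
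$$\bar S_\omega=\frac1N\sum_{k=0}^{N-1}S_\omega(k),\qquad \Delta_\omega(k)=S_\omega(k)-\bar S_\omega.$$
Since $\Delta_\omega(k)=\frac1N\sum_{k'\ne k}(S_\omega(k)-S_\omega(k'))$, we have $\nu(\Delta_\omega(k))\le2(1-1/N)g$.

By Step 1, $S_\omega$ has residual at most $\beta/M$ for the constant input $\omega$. So does $\bar S_\omega$, which is an average of its shifts. Hence $\Delta_\omega$ has residual at most $2\beta/M$ for zero input. Its state component has norm at most $2\beta$.

Define the reference
$$(\tilde\xi_\ell,\tilde u_\ell)=z_\ell-\frac1M\sum_{j=0}^{M-1}\Delta_{\omega_{h-j}}(k).\tag{8}$$
It satisfies $\nu(\tilde\xi_\ell,\tilde u_\ell)\le(3-2/N)g$. At the end of a period, one term enters the sum in (8) and one leaves, which adds at most $4\beta/M$ to the residual. The total residual is thus at most $7\beta/M$. Since the response to zero input vanishes, $\|\tilde\xi_0\|\le2\beta/M$.

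*Step 3: No clock is needed.* Consider the window $(w_\ell,\dots,w_{\ell-MN+1})$, which covers the planner values used in (8). If the window is constant with value $\omega$, then (8) equals $\bar S_\omega$ for every $k$. Otherwise it contains two adjacent unequal values, and the later one sits at a multiple of $N$. This determines $k$ and hence $\omega_h,\dots,\omega_{h-M+1}$. In both cases, (8) is a function of the window alone.

If $\tau$ is linear, then (8) equals $\sum_{j<M}\Gamma_{k+jN}\,\omega_{h-j}$ for fixed matrices $\Gamma_0,\dots,\Gamma_{MN-1}$. The constant-window case shows that $\sum_j\Gamma_{k+jN}$ is independent of $k$. The polynomial $\sum_t\Gamma_t\lambda^t$ therefore vanishes at all $N$th roots of unity other than 1, so it factors as
$$(1+\lambda+\dots+\lambda^{N-1})\sum_tH_t\lambda^t.$$
For $w\in\mathcal H_N$, it follows that (8) equals $\sum_tH_tw_{\ell-t}$, a linear function of the window.

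*Step 4: Feedback.* Set $u_\ell=K\xi_\ell+(\tilde u_\ell-K\tilde\xi_\ell)$, which has the form (4). The difference $\xi-\tilde\xi$ evolves under the stable matrix $A_L+B_LK$, with initial value and forcing of order $1/M$. It is therefore $O(1/M)$, uniformly in $\ell$ and $w$. The mismatch is bounded, and the gain is at most $(3-2/N)g+O(1/M)$. Choose $M$ large.

**Part ii).** Let $b=1-2/N$, $\varepsilon=1$, $\mathcal W=[-1,1]$, and
$$A_L=\begin{bmatrix}\frac12&1&0\\0&\frac12&1\\0&0&\frac12\end{bmatrix},\quad B_L=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad C=\begin{bmatrix}-\frac12&1&0\end{bmatrix},$$
$$\bar A_L=\begin{bmatrix}\frac12&1\\0&\frac12\end{bmatrix},\quad \bar B_L=\begin{bmatrix}b\\1+\frac b2\end{bmatrix},\quad \bar C=\begin{bmatrix}-\frac12&1\end{bmatrix}.$$
Assumption 1 holds with $P\bar x=(\bar x,0)$. Use the coordinates $s=\xi^1$, $e=C\xi$, and $\zeta=CA_L\xi=\xi^3-\xi^1/4$. Then
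$$s_{\ell+1}=s_\ell+e_\ell-bw_\ell,\qquad e_{\ell+1}=\zeta_\ell-w_\ell.\tag{9}$$
Since $CA_LB_L=1$, the input $u_\ell$ can assign any value to $\zeta_{\ell+1}$.

Choose $\zeta_{\ell+1}=0$ when $N$ divides $\ell+1$, and $\zeta_{\ell+1}=2w_\ell$ otherwise. The errors $e_{hN+1},\dots,e_{hN+N}$ are then $-\omega_h,\omega_h,\dots,\omega_h$. They sum to $Nb\,\omega_h$, so $s$ is uniformly bounded by (9). Hence $\xi$ and $u$ are uniformly bounded. For a sufficiently large interval $\mathcal U$, this linear controller has gain at most 1.

Now take any settling controller and apply $w\equiv1$. Convergence in (9) forces $e_\ell\to b$ and $\zeta_\ell\to1+b$. Switch the input to $-1$ at time $hN$. By causality $\zeta_{hN}$ is unchanged, so
$$e_{hN+1}=\zeta_{hN}+1\ \longrightarrow\ 2+b=3-2/N\qquad\text{as }h\to\infty.\qquad∎$$

### A.6 Proof of Proposition 1

Rescale time so that $T_L=1$. It suffices to treat one axis. Lower bounds follow by restricting the planner to that axis. For upper bounds, we apply the same linear law on both axes and bound the sum of the absolute coefficients of the error.

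Let $e$ and $v$ be the position and velocity errors, and let $a$ be the robot's acceleration. Then
$$e^+=e+v+\tfrac a2+\tfrac u6-\tfrac w2,\qquad v^+=v+a+\tfrac u2-w,\qquad a^+=a+u.$$
The controller can choose $e^+$ freely. Define
$$s=\tfrac{3-\sqrt3}{6}\,e+\tfrac16\,v+\tfrac{\sqrt3}{36}\,a,\qquad \kappa=\tfrac{1+\sqrt3}{12}.$$
Substitution gives
$$s^+=-\alpha s+e^++\kappa w.\tag{10}$$
Replacing $\sqrt3$ by $-\sqrt3$ gives a variable $s'$ that obeys the corresponding equation with the stable pole $-1/\alpha$. The variables $(e,s,s')$ are coordinates for $\xi$. Hence, when $e$ is uniformly bounded, so are $\xi$ and $u$ if and only if $s$ is.

*Arbitrary controllers.* Counting time from the start of a period with planner value $\omega$, equation (10) gives
$$(-\alpha)^{-N}s_N=s_0+\sum_{j=1}^N(-\alpha)^{-j}(e_j+\kappa\omega).\tag{11}$$
Set
$$a_1=\sum_{j=1}^N\alpha^{-j}=\frac{1-\alpha^{-N}}{\alpha-1},\qquad a_2=-\sum_{j=1}^N(-\alpha)^{-j}=\frac{1-(-\alpha)^{-N}}{\alpha+1}.$$
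Suppose that $|e|\le\varepsilon$ always, and let $\beta<\infty$ be the supremum of $|s|$ over all inputs and planner instants. Choose $\omega=\pm\rho$ so that $\omega s_0\le0$. Then (11) gives $\alpha^{-N}\beta\ge|s_0|+\kappa\rho a_2-\varepsilon a_1$. Taking the supremum over $s_0$ yields $\varepsilon\ge\kappa\rho a_2/a_1$.

Conversely, the choice $e_j=(-1)^j\kappa(a_2/a_1)\omega$ returns $s$ to zero after each period and attains this bound. Since $(\alpha-1)/(\alpha+1)=1/\sqrt3$, the bound equals (5).

*Settling controllers.* Under $w\equiv\rho$, equation (10) shows that the limit of $s$ is at least $(\kappa\rho-\varepsilon)/(\alpha+1)$. Switch permanently to $-\rho$ at a late planner instant. Boundedness of $s$ forces, at that instant,
$$s=-\sum_{j\ge1}(-\alpha)^{-j}(e_j-\kappa\rho)\le\frac{\varepsilon}{\alpha-1}-\frac{\kappa\rho}{\alpha+1}.$$
Comparing the two estimates gives $\varepsilon\ge\kappa(1-1/\alpha)\rho=\rho/6$.

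*Clock-free controllers for even $N$.* For $M\ge1$, define
$$H(\lambda)=c_M\,\frac{1+M^{-1}\sum_{j=0}^{M-1}\lambda^{2j+1}}{1+\lambda},$$
where $c_M$ is chosen so that $H(-1/\alpha)=1$. The numerator vanishes at $-1$, so $H$ is a polynomial. Also $c_M\to1-1/\alpha$ as $M\to\infty$.

Let $H_t$ be its coefficients, and prescribe $\tilde e_{\ell+1}=-\kappa\sum_tH_tw_{\ell-t}$. Since $1+\alpha\lambda$ divides $1-H(\lambda)$, the resulting solution $\tilde s$ of (10) is a fixed linear combination of finitely many past inputs. Choose $u_\ell$ so that
$$e_{\ell+1}=\tilde e_{\ell+1}+\alpha(s_\ell-\tilde s_\ell).$$
This law has the form (4), with closed-loop eigenvalues $0,0,-1/\alpha$, and it produces $e=\tilde e$.

For $w\in\rho\mathcal H_2\supseteq\rho\mathcal H_N$, the error $e_{\ell+1}$ is $-\kappa c_M$ times either $w_\ell$ or an average of $M$ values of $w$. Hence $|e|\le\kappa c_M\rho$, which tends to $\rho/6$. ∎
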